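# Optimal Constants for Uniformly Stable Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bousquet, Klochkov and Zhivotovskiy (2020) reduced the generalization problem for uniformly stable algorithms to a moment inequality for sums of weakly interacting functions. Nguyen-Cung and Nguyen (2026a,b) recently removed its logarithmic factor, which settles the inequality up to multiplicative constants. We determine the optimal constants. Throughout the range $1\ll p\ll n$, we prove that the quadratic Rademacher chaos is extremal up to a factor $1+o(1)$, both for moments and for deviations. In particular, the best known term $15pn\beta$ becomes $(1/e+o(1))pn\beta$. For $\gamma$-stable algorithms with losses in $[0,L]$, we find the exact exponential rate of the generalization error. It equals Hoeffding's rate for a fixed hypothesis until $\log(1/\delta)$ reaches $L^2/(2n\gamma^2)$. Beyond this point the error grows linearly in $\log(1/\delta)$, with slope $\gamma/2$. The proof rests on a change of variables formula for arbitrary product spaces.

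## 1. Introduction

Let $S=(Z_1,\dots,Z_n)$ be an i.i.d. sample from a distribution $P$. An algorithm $A$ returns a predictor $A_S$, whose loss at a point $z$ is $\ell(A_S,z)\in[0,L]$. Its risk and empirical risk are
$$R(A_S)=\int \ell(A_S,z)\,P(dz),\qquad R_{\rm emp}(A_S)=\frac1n\sum_{i=1}^n\ell(A_S,Z_i).$$
The algorithm is *uniformly $\gamma$-stable* if replacing one sample point changes $\ell(A_S,z)$ by at most $\gamma$, for all $S$ and $z$. We study bounds on $R-R_{\rm emp}$ that fail with probability at most $\delta=e^{-x}$.

The first such bound, of order $(\gamma\sqrt n+L/\sqrt n)\sqrt x$, is due to Bousquet and Elisseeff (2002). Feldman and Vondrák (2018, 2019) showed that the factor $\sqrt n$ next to $\gamma$ can be traded for logarithms. Bousquet, Klochkov and Zhivotovskiy (2020) then isolated the underlying probabilistic problem. They considered functions $g_1,\dots,g_n$ of independent variables $Z_1,\dots,Z_n$ such that $g_i$ changes by at most $\beta$ when one variable other than $Z_i$ is changed, and
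$$\mathbb E[g_i\mid (Z_j)_{j\ne i}]=0,\qquad |\mathbb E[g_i\mid Z_i]|\le M\quad\text{a.s.}\tag{1}$$
Their main theorem states that, for $p\ge2$,
$$\Big\|\sum_i g_i\Big\|_p\le 12\sqrt2\,pn\beta\lceil\log_2n\rceil+4M\sqrt{pn}.$$
They also gave an example with moments of order $pn\beta+M\sqrt{pn}$.

Nguyen-Cung and Nguyen (2026a) removed the logarithm. Their second paper (2026b) also covers Hilbert spaces and unequal sensitivities. In the setting above, the two papers give, respectively,
$$\Big\|\sum_i g_i\Big\|_p\le16pn\beta+M\sqrt{2pn},\qquad \Big\|\sum_i g_i\Big\|_p\le15pn\beta+2M\sqrt{pn}.\tag{2}$$
The first of these yields, with probability at least $1-e^{-x}$,
$$|R-R_{\rm emp}|\le 33e\,\gamma(x+2)+eL\sqrt{2(x+2)/n}.\tag{3}$$
Stable algorithms attain this order (Nguyen-Cung and Nguyen, 2026b; see also Dewasurendra, 2026).

These results leave the rate of decay of the tail undetermined, because a constant in front of $x$ is a constant in the exponent of the failure probability. We determine this rate. Our bounds have relative error of order
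$$\eta_x=x^{-1/3}+\sqrt{x/n},$$
which is small whenever $1\ll x\ll n$. Our results are as follows.

- Under (1), Theorem 3 gives, with probability at least $1-e^{-x}$,
$$\sum_i g_i\le(1+C\eta_x)\big(n\beta x+M\sqrt{2nx}\big).$$
It also gives a moment bound, which implies
$$\Big\|\sum_i g_i\Big\|_p\le(1+C\eta_p)\Big(\frac{pn\beta}{e}+M\sqrt{\frac{pn}{e}}\Big),\qquad 2\le p\le n.\tag{4}$$

- For uniformly stable algorithms, Corollary 7 replaces (3) by $R-R_{\rm emp}\le(1+C\eta_x)\psi(x)$, where
$$\psi(x)=\begin{cases}L\sqrt{\dfrac{x}{2n}},& x\le \dfrac{L^2}{2n\gamma^2},\\[3mm] \dfrac{\gamma x}{2}+\dfrac{L^2}{4n\gamma},& x> \dfrac{L^2}{2n\gamma^2}.\end{cases}\tag{5}$$

- Section 4 gives lower bounds with the same leading constants.

Since $C$ is not optimized, we also prove the explicit bound $3pn\beta+M\sqrt{pn}$. It improves (2) for all $n$ and all $p\ge2$.

## 2. Preliminaries

### 2.1 Notation

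The variables $Z_1,\dots,Z_n$ are independent, with laws $P_1,\dots,P_n$. All functions are measurable, and $\beta,\gamma,L>0$. We write $\mathbb E_j$ for integration over $Z_j$ alone, and $\Delta_j=\mathrm{Id}-\mathbb E_j$. A family $g_1,\dots,g_n$ of real functions is *$\beta$-stable* if, for all $j\neq i$, changing the $j$-th variable changes $g_i$ by at most $\beta$.

The symbols $C,c,O(\cdot)$ and $\lesssim$ refer to absolute constants. The Euclidean norm is $|\cdot|$ and the Hilbert–Schmidt norm is $\|\cdot\|_{\rm HS}$. The variable $\mathcal E$ is standard exponential.

We use McDiarmid's inequality in the following form (see Boucheron et al., 2013). If $f$ changes by at most $b$ in each of $n$ independent variables, then $\mathbb Ee^{t(f-\mathbb Ef)}\le e^{t^2nb^2/8}$ for all real $t$. Consequently
$$\operatorname{Var}f\le nb^2/4,\qquad \mathbb P\big(f>\mathbb Ef+b\sqrt{nx/2}\big)\le e^{-x}.$$
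The case $n=1$ is Hoeffding's lemma.

### 2.2 Two Elementary Inequalities

Both lemmas are proved in Appendix A.

**Lemma 1.** *Every real square matrix $H$ with zero trace satisfies*
$$\det(I-H)\ge\tfrac12\big(e-e^{\|H\|_{\rm HS}^2}\big).$$

**Lemma 2.** *Let $w>0$ be a random variable with $\log w$ bounded, and let $\xi$ be a random vector with $|\xi|\le1$. Let $s$ be uniform on $[0,1]$ and independent of $(w,\xi)$. Put $w_s=\exp(s\log w+(1-s)\mathbb E\log w)$. Then*
$$\mathbb Ew_s\le\mathbb Ew,\qquad \mathbb E\big[|\xi-\mathbb E\xi|^2w_s\big]\le\mathbb Ew.$$

## 3. Upper Bounds

### 3.1 A Sharp Bound for Sums

Define
$$q(x)=n\beta x+M\sqrt{2nx},\qquad r(x)=\min_{0<t\le 2/(n\beta)}\Big(\frac xt+\frac{tnL^2}{8}\Big).$$

**Theorem 3.** *Let $g_1,\dots,g_n$ be $\beta$-stable. Let $1\le x\le n$ and $2\le p\le n$.*

*(i) If (1) holds, then*
$$\mathbb P\Big(\sum_i g_i>(1+C\eta_x)\,q(x)\Big)\le e^{-x},\qquad \Big\|\sum_i g_i\Big\|_p\le(1+C\eta_p)\,\|q(\mathcal E)\|_p.$$

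*(ii) If instead each $g_i$ takes values in $[0,L]$, then*
$$\mathbb P\Big(\sum_i(g_i-\mathbb E_ig_i)>(1+C\eta_x)\,r(x)\Big)\le e^{-x}.$$

Inequality (4) follows from part (i), the triangle inequality and Stirling's formula.

The main step is the next proposition. For independent factors, the expectation in it would equal one. The proposition bounds it independently of $n$ for every stability parameter below the critical value $2/n$.

**Proposition 4.** *There is an absolute constant $C_0\ge 10$ with the following property. Let $0<\varepsilon<1/C_0$ and $a=1-C_0\varepsilon$. If the bounded functions $\phi_1,\dots,\phi_n$ are $(2a/n)$-stable and $|\Delta_i\phi_i|\le\varepsilon$ for all $i$, then*
$$\mathbb E\prod_{i=1}^n(1+\Delta_i\phi_i)\le e^{6/\varepsilon^2}.$$

**Proof.** We choose $C_0$ at the end. In particular, $\varepsilon$ may be assumed smaller than any given absolute constant. The constants implicit in $O(\cdot)$ do not depend on $C_0$.

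If $n<\varepsilon^{-3}$, the product is at most $e^{n\varepsilon}\le e^{1/\varepsilon^2}$. We therefore assume $n\ge\varepsilon^{-3}$, and set
$$K=\varepsilon^{-2},\qquad\kappa=K/n\le\varepsilon.$$

Let $u_1,\dots,u_n$ be uniform on $[0,1]$, independent of each other and of $Z$. Put
$$s_j=\min(u_j/\kappa,1),\qquad J=\{j:s_j<1\},\qquad T_j=\mathbb E_j+s_j\Delta_j.$$
Thus $T_j$ integrates the $j$-th variable against the probability measure $(1-s_j)P_j+s_j\delta_{Z_j}$. It is the identity unless $j\in J$, and $\mathbb E|J|=K$. Define
$$F_i=\Big(\prod_{j\ne i}T_j\Big)\Delta_i\phi_i,\qquad \Pi=\prod_i(1+F_i),\qquad y_{ij}=\frac na\,\Delta_j\Big(\prod_{k\ne i,j}T_k\Big)\phi_i\quad(j\ne i),$$
and $y_{ii}=0$. These functions have the following properties.

- We have $|F_i|\le\varepsilon$, $\mathbb E_iF_i=0$ and $\partial F_i/\partial s_j=(a/n)\Delta_iy_{ij}$.
- The function $y_{ij}$ does not depend on $s_i$ or $s_j$.
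- By stability, when all variables except $Z_j$ are fixed, $y_{ij}=\Delta_j\xi$ for some $\xi$ with $|\xi|\le1$. Hence $|y_{ij}|\le2$ and $|\Delta_iy_{ij}|\le4$.

*Step 1: a change of variables.* Let $H$ be the $J\times J$ matrix with entries
$$H_{ij}=\frac{1-u_i}{1+F_i}\cdot\frac aK\,\Delta_iy_{ij}.$$
Its diagonal is zero. With the empty determinant equal to one, we claim that
$$\mathbb E\big[\Pi\det(I-H)\big]=1.\tag{6}$$

For $\tau\in[0,1]$, define a map $\Theta^\tau$ on $[0,1]^n$ by
$$\Theta^\tau_i(u)=u_i-\tau(1-u_i)F_i.$$
Divide the $i$-th row of the Jacobian matrix $D\Theta^1$ by its diagonal entry $1+F_i$. The columns outside $J$ become standard basis vectors, so $\det D\Theta^1=\Pi\det(I-H)$. Since $\det D\Theta^0=1$, it suffices to show that $\mathbb E\det D\Theta^\tau$ does not depend on $\tau$.

By bounded convergence, we may prove this with $\min(u_j/\kappa,1)$ replaced by a smooth function of $u_j$ that vanishes at $0$. The cofactor matrix of a Jacobian is divergence free (Piola's identity). Hence
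$$\partial_\tau\det D\Theta^\tau=\sum_j\partial_{u_j}\det B_j,$$
where $B_j$ is $D\Theta^\tau$ with its $j$-th column replaced by $\partial_\tau\Theta^\tau$.

Integrate the $j$-th term over $u_j$. At $u_j=1$, the $j$-th row of $B_j$ vanishes. At $u_j=0$, that row is annihilated by $\mathbb E_j$, and the other rows do not depend on $Z_j$ because $T_j=\mathbb E_j$. Both boundary terms therefore have mean zero, and (6) follows.

Let $Q$ be the probability measure with density $\Pi/\mathbb E\Pi$. By (6), $\mathbb E\Pi=1/\mathbb E_Q\det(I-H)$. Steps 2–6 bound this denominator from below.

*Step 2: integrating one coordinate.* Call a bounded function $\Gamma(Z,s)$ *almost convex at $j$* if
$$\Gamma\le T_j\big(\Gamma|_{s_j=1}\big)+O(\varepsilon).$$
Let $\mathbb E^j$ denote integration over $(Z_j,s_j)$ with the other coordinates fixed. Given $j\in J$, the variable $s_j$ is uniform on $[0,1]$. So for such $\Gamma$, Lemma 2 with $w=\exp(\Gamma|_{s_j=1})$ gives
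$$\mathbb E^j\big[\mathbf 1_{j\in J}\,\zeta\, e^\Gamma\big]\le(1+O(\varepsilon))\,\kappa\,\mathbb E^j\big[\mathbf 1_{j\notin J}\,e^\Gamma\big].\tag{7}$$
Here either $\zeta=1$, or $\zeta=|\Delta_j\xi|^2$ for a vector $\xi$ with $|\xi|\le1$ that does not depend on $s_j$.

The function $\log\Pi$ is almost convex at every $j$. Indeed, $\log(1+F_j)=O(\varepsilon)$. For $i\ne j$ we have $F_i=T_j(F_i|_{s_j=1})$, and $F_i|_{s_j=1}$ varies by at most $4/n$ as a function of $Z_j$. By Taylor's formula, exchanging $T_j$ with the logarithm costs $O(n^{-2})$ for each such $i$. The total cost is $O(1/n)=O(\varepsilon)$.

*Step 3: large sets $J$ are negligible.* Apply (7) with $\Gamma=\log\Pi$ and $\zeta=1$ on the event $|J\setminus\{j\}|=k-1$, and sum over $j$. This gives $k\,Q(|J|=k)\le2K\,Q(|J|=k-1)$. Hence
$$Q(|J|=k)\le(2K)^k/k!\le(2eK/k)^k.$$
Since $|H_{ij}|\le4/K$, Hadamard's inequality gives $|\det(I-H)|\le(1+4\sqrt k/K)^k$ when $|J|=k$. For $k>20K$,
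$$\frac{2eK}{k}\Big(1+\frac{4\sqrt k}{K}\Big)\le\frac e{10}+\frac{8e}{\sqrt k}\le\frac12.$$
Therefore the event $\mathcal G=\{|J|\le20K\}$ satisfies
$$\mathbb E_Q\big[(1+|\det(I-H)|)\mathbf 1_{\mathcal G^c}\big]\le2\sum_{k>20K}2^{-k}\le\varepsilon.\tag{8}$$

*Step 4: the norm of one row.* Put
$$W=K^{-2}\sum_{i,j\in J}(\Delta_iy_{ij})^2.$$
When $|J\setminus\{j\}|\le20K$, the function $W$ is almost convex at $j$. To see this, note that the terms with an index equal to $j$ sum to $O(1/K)$. Every other term has the form $(T_jh)^2$, which is at most $T_j(h^2)$.

For $\theta\in[0,1]$, let $\langle\cdot\rangle_\theta$ denote expectation under the density proportional to $\Pi e^{\theta W}\mathbf 1_{\mathcal G}$. The indicator of $|J\setminus\{j\}|\le20K$ does not depend on coordinate $j$. It dominates $\mathbf 1_{\mathcal G}$, with equality when $j\notin J$. Thus (7) implies, for $\Gamma$ almost convex at $j$,
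$$\big\langle\mathbf 1_{j\in J}\,\zeta\, e^\Gamma\big\rangle_\theta\le(1+O(\varepsilon))\,\kappa\,\big\langle e^\Gamma\big\rangle_\theta.\tag{9}$$
The same inequality holds conditionally on any value of $(Z_i,s_i)$, for $i\ne j$.

Fix $i$ and a point $z$. Let $y_i(z)$ be the vector $K^{-1/2}(y_{ij})_{j\in J\setminus\{i\}}$, evaluated with $z$ in place of $Z_i$. Put $Y=|y_i(z)|^2$.

For $0\le\tau\le1/\varepsilon$, the function $\tau Y$ is almost convex at each $j\ne i$. Indeed, its $j$-th term is at most $4\tau/K\le4\varepsilon$, and Jensen's inequality handles the other terms as above. Apply (9) with $\Gamma=\tau Y$ to each term of $Y$. Since $n\kappa=K$,
$$\frac{d}{d\tau}\log\big\langle e^{\tau Y}\mid Z_i,s_i\big\rangle_\theta\le1+O(\varepsilon).$$
Integrating up to $\tau=1/\varepsilon$ gives $\langle e^{(Y-1)/\varepsilon}\mid Z_i,s_i\rangle_\theta=O(1)$.

The excess $d_i(z)=(|y_i(z)|-1)_+$ is at most $(Y-1)_+\le\varepsilon e^{(Y-1)/\varepsilon}$. Hence $\langle d_i(z)\mid Z_i,s_i\rangle_\theta=O(\varepsilon)$, for every $z$ and every value of $(Z_i,s_i)$. We may take $z=Z_i$, or integrate over $z$. Since $\langle\mathbf 1_{i\in J}\rangle_\theta\le2\kappa$ by (9), we obtain
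$$\Big\langle\mathbf 1_{i\in J}\Big(d_i(Z_i)+\int d_i\,dP_i\Big)\Big\rangle_\theta=O(\varepsilon\kappa).\tag{10}$$

*Step 5: the norm of the matrix.* Write $y_i=y_i(Z_i)$, so that $W=K^{-1}\sum_{i\in J}|\Delta_iy_i|^2$. Let $\xi_i=y_i/\max(1,|y_i|)$. On $\mathcal G$ we have $|y_i(z)|\le9$ for all $z$, and therefore
$$|\Delta_iy_i|^2\le|\Delta_i\xi_i|^2+20\Big(d_i(Z_i)+\int d_i\,dP_i\Big).$$
Apply (9) at coordinate $i$, with $\Gamma=0$, to the first term. Apply (10) to the second. Summing over $i$ gives $\langle W\rangle_\theta\le1+O(\varepsilon)$.

Now $\langle W\rangle_\theta$ is the derivative of $\log\mathbb E_Q[e^{\theta W}\mid\mathcal G]$ in $\theta$. Hence
$$\mathbb E_Q[e^{\theta W}\mid\mathcal G]\le e^{\theta+O(\varepsilon)},\qquad0\le\theta\le1.\tag{11}$$

*Step 6: conclusion.* We have $\|H\|_{\rm HS}^2\le\theta W$ with $\theta=a^2/(1-\varepsilon)^2\le1-(C_0-1)\varepsilon$. Choose $C_0$ so large that, for this $\theta$, the right side of (11) is at most $e^{1-4\varepsilon}$. Lemma 1 and (8) give
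$$\mathbb E_Q\det(I-H)\ge\tfrac12(1-\varepsilon)(e-e^{1-4\varepsilon})-\varepsilon\ge\varepsilon.$$
Thus $\mathbb E\Pi\le1/\varepsilon$.

Finally, stability gives $|F_i-\Delta_i\phi_i|\le4|J|/n$, so $\Pi\ge e^{-5|J|}\prod_i(1+\Delta_i\phi_i)$. Under the original measure, $J$ is independent of $Z$ and $\mathbb Ee^{-5|J|}\ge e^{-5K}$. The expectation in the proposition is therefore at most $e^{5K}/\varepsilon\le e^{6K}$. ∎

We next pass from products to exponentials.

**Lemma 5.** *Let $C_1=3C_0+6$ and $0<\varepsilon<1/C_1$. Let $g_1,\dots,g_n$ be $\beta$-stable, and let $t>0$ satisfy $t|g_i|\le\varepsilon$ for all $i$ and $tn\beta\le2(1-C_1\varepsilon)$. Then*
$$\mathbb E\exp\Big(\sum_i\big(tg_i-\log\mathbb E_ie^{tg_i}\big)\Big)\le e^{1/\varepsilon^2}.$$

**Proof.** The functions $h_i=tg_i-\log\mathbb E_ie^{tg_i}$ are $2t\beta$-stable and bounded by $2\varepsilon$. Put $\phi_i=tg_i+(e^{h_i}-1-h_i)$. Then $\Delta_i\phi_i=e^{h_i}-1$, which is at most $3\varepsilon$ in absolute value.

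The function $e^h-1-h$ is $3\varepsilon$-Lipschitz on $[-2\varepsilon,2\varepsilon]$. Hence the $\phi_i$ are stable with parameter $(1+6\varepsilon)t\beta\le2(1-3C_0\varepsilon)/n$. Apply Proposition 4 with $3\varepsilon$ in place of $\varepsilon$. ∎

**Proof of Theorem 3.** *Reduction.* It suffices to prove the tail bounds when $\eta=\eta_x$ is below a small absolute constant $\eta_0$. To see this, put $x_0=(2/\eta_0)^3$ and suppose $\eta_x>\eta_0$.

If $\max(x,x_0)\le n\eta_0^2/4$, then $x<x_0$ and $\eta_{x_0}\le\eta_0$. We use the bound at $x_0$, which increases $q$ and $r$ by a factor of at most $x_0$. Otherwise $n\lesssim x$, and we use the deterministic bounds $nM+n^2\beta\lesssim q(x)$ and $nL\lesssim r(x)$. In both cases the loss is absorbed by $1+C\eta_x$.

Below we use $\eta^{-2}\le x^{2/3}\le\eta x$.

*Part (ii).* Let $t_0$ attain the minimum defining $r(x)$. Then $t_0L\le\sqrt{8x/n}\le3\eta$. Apply Lemma 5 with $\varepsilon=3\eta$ and $t=(1-C_1\varepsilon)t_0$. By Markov's inequality and Hoeffding's lemma, with probability at least $1-e^{-x}$,
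$$t\sum_i(g_i-\mathbb E_ig_i)\le x+\varepsilon^{-2}+t^2nL^2/8.$$
Dividing by $t$ proves the claim.

*Part (i), tails.* Put $v=M+\beta\sqrt{nx/2}$ and $t_0=\sqrt{2x/n}/v$. Then $t_0n\beta\le2$ and $q(x)=2x/t_0$. Let
$$\varepsilon=4\eta,\qquad t=(1-C_1\varepsilon)t_0,\qquad B=\varepsilon/t_0\ge\max(2M,\,2\eta n\beta).$$
Let $\tilde g_i$ be $g_i$ clipped to $[-B,B]$. These functions satisfy the assumptions of Lemma 5. Define
$$D=t\sum_i\big(|g_i-\tilde g_i|+\mathbb E_i|g_i-\tilde g_i|\big),\qquad U=\Big(\sum_i\mathbb E_ig_i^2\Big)^{1/2}.$$
We have $\mathbb E_ig_i=0$, and $e^y\le1+y+(1+\varepsilon)y^2/2$ for $|y|\le\varepsilon$. Therefore
$$t\sum_ig_i\le\sum_i\big(t\tilde g_i-\log\mathbb E_ie^{t\tilde g_i}\big)+D+\tfrac12(1+\varepsilon)t^2U^2.\tag{12}$$
We bound each of the three terms outside an event of probability at most $e^{-x}$.

By Lemma 5, the first term is at most $x+\varepsilon^{-2}$.

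For the second term, $|g_i|\le M+n\beta$ almost surely, so $t|g_i-\tilde g_i|\le2\cdot\mathbf 1_{|g_i|>B}$. McDiarmid's inequality, conditionally on $Z_i$, gives $\mathbb P(|g_i|>B)\le2e^{-2\eta^2n}$. Since $\eta^2n\ge x+n^{1/3}$,
$$\mathbb P(D>1)\le\mathbb ED\le8ne^{-2x-2n^{1/3}}\le e^{-x}.$$

For the third term, $\mathbb Eg_i^2\le M^2+n\beta^2/4$, so $\mathbb EU\le M\sqrt n+n\beta/2$. The summand $\mathbb E_jg_j^2$ does not depend on $Z_j$. By the triangle inequality, changing $Z_j$ therefore changes $U$ by at most $\beta\sqrt n$. McDiarmid's inequality gives
$$U\le M\sqrt n+n\beta/2+n\beta\sqrt{x/2}\le(1+\eta)\sqrt n\,v.$$

Since $t_0^2nv^2=2x$, the right side of (12) is at most $2x(1+O(\eta))$ with probability at least $1-3e^{-x}$. Divide by $t$. Running the argument with $x+\log3$ in place of $x$ changes the bound by a factor $1+O(\eta)$ and proves the claim.

*Part (i), moments.* The tail bound also applies to the functions $-g_i$, and it holds trivially for $x>n$. The function $(1+C\eta_x)q(x)$ is a sum of positive powers of $x$, with exponents at most $3/2$. Thus $|\sum_ig_i|$ is stochastically dominated by
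$$(1+C\eta_{\mathcal E+1})\,q(\mathcal E+1)\le q(\mathcal E)+q(1)+C\eta_{\mathcal E+1}\,q(\mathcal E+1).$$
For $0<\alpha\le3/2$ we have $\|(\mathcal E+1)^\alpha\|_p\lesssim p^\alpha$. The last two terms therefore have $L_p$ norm $O(\eta_pq(p))$. Finally, $q(p)\le e\|q(\mathcal E)\|_p$ because $\mathbb P(\mathcal E\ge p)=e^{-p}$. ∎

**Remark (origin of the method).** The product in Proposition 4 appears in Nguyen-Cung and Nguyen (2026a). On the Rademacher cube, they bound its expectation for $a\le1/(2e+2)$ by counting fixed points of a random map. They then reach general distributions by symmetrization. Optimal constants require $a$ arbitrarily close to $1$, with no loss in passing to general distributions.

Identity (6) is modeled on the Gaussian change of variables and degree formulas (Ramer, 1974; Üstünel and Zakai, 2000). Chen et al. (2026, Appendix B) use a change of variables to bound Gaussian divergences. Steps 4 and 5 integrate a differential inequality for a Laplace transform, as in Herbst's argument.

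A refinement of the fixed point count gives the following explicit complement to Theorem 3. It is proved in Appendix B.

**Proposition 6.** *If $g_1,\dots,g_n$ are $\beta$-stable and satisfy (1), then for all $p\ge2$,*
$$\Big\|\sum_ig_i\Big\|_p\le3pn\beta+M\sqrt{pn}.$$

### 3.2 Consequences for Uniformly Stable Algorithms

We use the reduction of Bousquet et al. (2020) with one change. Centering the losses would double the stability parameter, and Theorem 3(ii) allows us to leave them uncentered.

**Corollary 7.** *Let $A$ be uniformly $\gamma$-stable with losses in $[0,L]$, and let $1\le x\le n$. With probability at least $1-e^{-x}$,*
$$R(A_S)-R_{\rm emp}(A_S)\le(1+C\eta_x)\,\psi(x),$$
*where $\psi$ is given by (5). The same bound holds for $R_{\rm emp}-R$.*

**Proof.** Let $S^{i,z}$ be the sample with $Z_i$ replaced by $z$, and put $\ell_i=\int\ell(A_{S^{i,z}},Z_i)\,P(dz)$. These functions are $\gamma$-stable and take values in $[0,L]$. Moreover,
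$$|\ell_i-\ell(A_S,Z_i)|\le\gamma,\qquad|\mathbb E_i\ell_i-R(A_S)|\le\gamma.$$
Apply Theorem 3(ii) with $\beta=\gamma$ to $L-\ell_i$, or to $\ell_i$ for the other sign. Evaluating the minimum gives $r(x)=n\psi(x)$. The remaining error $2\gamma$ is at most $4\eta_x\psi(x)$, because $\psi(x)\ge\gamma x/2$. ∎

## 4. Lower Bounds

For Theorem 3(i), the example of Bousquet et al. (2020) already attains the optimal constants.

**Proposition 8.** *Let the $Z_i$ be Rademacher signs, and let $g_i=Z_i(M+\frac\beta2\sum_{j\ne i}Z_j)$. These functions are $\beta$-stable and satisfy (1). Whenever $C\eta_x<1$,*
$$\mathbb P\Big(\sum_ig_i\ge(1-C\eta_x)\,q(x)\Big)\ge e^{-x}.$$
*For $2\le p\le n$, they also satisfy $\|\sum_ig_i\|_p\ge(1-C\eta_p)\|q(\mathcal E)\|_p$.*

Thus the largest possible $L_p$ norm of a $\beta$-stable sum satisfying (1) is $(1+O(\eta_p))\|q(\mathcal E)\|_p$, for every $M$ and $\beta$.

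The next result concerns learning algorithms with bounded losses. Put $\rho=L/(\gamma\sqrt n)$, so that the two regimes of (5) meet at $x=\rho^2/2$.

**Proposition 9.** *Let $x\ge1$.*

*(a) Suppose $x\le\rho^2/2$ and $C\eta_x<1$. There is a learning problem with losses in $[0,L]$ and an algorithm that ignores its data for which*
$$\mathbb P\big(R-R_{\rm emp}\ge(1-C\eta_x)\psi(x)\big)\ge e^{-x}.$$

*(b) Suppose $x>\rho^2/2$ and $n\ge n_0(x,\rho)$. There is a learning problem with losses in $[0,L]$ and a uniformly $\gamma$-stable algorithm for which*
$$\mathbb P\big(R-R_{\rm emp}>\psi(x)\big)\ge c\,e^{-x}/\sqrt x.$$

Replacing $x$ by $x-\log x$ compensates for the factor $c/\sqrt x$ and changes $\psi$ only by a factor $1-o(1)$. So Corollary 7 is exact in both regimes when $n\to\infty$ and then $x\to\infty$. Both propositions are proved in Appendix C.

## 5. Discussions

**When reusing the sample is free.** Suppose $1\ll x\ll n$ and $\gamma\le L/\sqrt{2nx}$. To leading order, Corollary 7 is then Hoeffding's bound for a hypothesis chosen before seeing the data. The training error carries the same guarantee as the error on an independent test set of size $n$. A bound of the form $C\gamma x+L\sqrt{x/(2n)}$ shows this only when $\gamma$ is of smaller order than $L/\sqrt{nx}$. Proposition 9(b) shows that the threshold cannot be raised.

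**The constants $1$ and $1/2$.** The coefficient of $n\beta x$ is $1$ in Theorem 3(i), but $1/2$ in the linear regime of Theorem 3(ii). Inequality (12) explains the difference. When $M=0$, one half of $n\beta x$ comes from the term $x/t$ at $t=2/(n\beta)$. The other half comes from large deviations of the variance $U^2$. Bounded losses cap this variance at $nL^2/4$.

## 6. Open Questions

We do not expect the error $x^{-1/3}$ to be optimal. It would be interesting to know whether the functions of Proposition 8 are exactly extremal for every $n$ and every even $p$.

The sample size $n_0$ in Proposition 9(b) is very large. We have not shown that the slope $\gamma/2$ is attained when $n$ is polynomial in $x$. Proposition 8 has no such restriction.

Finally, our results concern real-valued functions with a common stability parameter. We do not know the optimal constants for the Hilbert-valued sums and general sensitivity matrices of Nguyen-Cung and Nguyen (2026b).

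## Appendix A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Put $h=\|H\|_{\rm HS}$. The eigenvalues of $H$ satisfy $\sum_k\lambda_k=0$ and, by Schur's inequality, $\sum_k|\lambda_k|^2\le h^2$.

If $h<1$, the determinant is positive and
$$\log\det(I-H)=-\sum_{m\ge2}\frac1m\sum_k\lambda_k^m\ge-\sum_{m\ge2}\frac{h^m}m.$$
Therefore
$$\det(I-H)\ge(1-h)e^h=\int_h^1ye^y\,dy\ge\int_h^1ye^{y^2}dy=\tfrac12(e-e^{h^2}).$$

If $h\ge1$, we may assume that the determinant is negative. Then $H$ has a real eigenvalue $\lambda\in(1,h]$. Write $\det(I-H)=\prod_k(1-\lambda_k)e^{\lambda_k}$, and use $|(1-z)e^z|\le e^{|z|^2/2}$ for the other eigenvalues. This gives
$$|\det(I-H)|\le(\lambda-1)e^{\lambda+(h^2-\lambda^2)/2}\le\frac e2(h^2-1)e^{(h^2-1)/2}\le\frac e2\big(e^{h^2-1}-1\big).$$
Here we used $\lambda-1\le(h^2-1)/2$, $\lambda-\lambda^2/2\le1/2$, and $ye^{y/2}\le e^y-1$ for $y\ge0$. ∎

**Proof of Lemma 2.** The first claim follows from Jensen's inequality.

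For the second, choose a unit vector $v$ with $\mathbb E\xi=|\mathbb E\xi|v$. Let $\sigma$ be a random sign with $\mathbb E[\sigma\mid w,\xi,s]=v\cdot\xi$. Then $s$ is independent of $(w,\xi,\sigma)$, and
$$\mathbb E[(\sigma-\mathbb E\sigma)^2\mid w,\xi,s]=1-2\,\xi\cdot\mathbb E\xi+|\mathbb E\xi|^2\ge|\xi-\mathbb E\xi|^2.$$
It therefore suffices to bound $\mathbb E[y^2w_s]$, where $y=\sigma-\mathbb E\sigma$.

Replacing $w$ by $\mathbb E[w\mid\sigma]$ preserves $\mathbb Ew$. It can only increase $\mathbb E[y^2w_s]$, because $w^s$ and $\log w$ are concave in $w$. Since $\sigma$ takes two values, we may thus assume after scaling that $w=e^{\lambda y}$, so that $w_s=e^{s\lambda y}$.

The case $\lambda=0$ is clear. Otherwise, put $k(\lambda)=\log\mathbb Ee^{\lambda y}$. Integrating over $s$ gives
$$\mathbb E[y^2e^{s\lambda y}]=\frac{\mathbb E[ye^{\lambda y}]}{\lambda}=\frac{k'(\lambda)}{\lambda}\,\mathbb Ew\le\mathbb Ew.$$
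The last step uses $k'(0)=0$ and $k''\le1$, since $k''$ is the variance of a random sign. ∎

## Appendix B. Proof of Proposition 6

Put $h_i=g_i-\mathbb E[g_i\mid Z_i]$. The independent variables $\mathbb E[g_i\mid Z_i]$ are dominated in the convex order by $M$ times a Rademacher sign. By Khinchin's inequality, their sum has $L_p$ norm at most $M\sqrt{pn}$.

The $h_i$ are $\beta$-stable, with $|h_i|\le n\beta$ and $\mathbb E_ih_i=0$. Let $t=0.3/(n\beta)$ and $\Lambda_i=\log\mathbb E_ie^{th_i}$. We first show that
$$N:=\mathbb E\exp\Big(\sum_i(th_i-\Lambda_i)\Big)\le\frac1{1-2tn\beta}=2.5.\tag{13}$$

Take independent Poisson processes $\omega_i$ with intensities $P_i(dz)\,e^{-y}dy$, where $y\in\mathbb R$. A *profile* selects one point $(z_i,y_i)$ from each process. Given a profile, assign to $(z,y)\in\omega_i$ the score $y+th_i(z_1,\dots,z_{i-1},z,z_{i+1},\dots,z_n)$. Let $m_i$ be the largest score of an unselected point of $\omega_i$, and let $b_i$ be the score of the selected point minus $m_i$. Call the profile *strong* if $b$ belongs to
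$$\mathcal B=\Big\{b:\ \sum_{i\in I}b_i>t\beta|I|(|I|-1)\ \text{ for all nonempty }I\Big\}.$$

If two profiles differ exactly on $I$, stability gives $b_i+b_i'\le2t\beta(|I|-1)$ for $i\in I$. Summing over $I$ shows that at most one profile is strong.

By the Mecke formula (Last and Penrose, 2017, Chapter 4), the expected number of strong profiles is obtained by integrating the selected points against the intensities, with the unselected points forming the original Poisson processes. For fixed $z_1,\dots,z_n$, the variables $e^{-m_i}$ are then independent exponentials with means $e^{-\Lambda_i}$. Substituting $y_i=b_i-th_i+m_i$, we obtain
$$N\int_{\mathcal B}e^{-\sum_ib_i}\,db\le1.$$

The set $\mathcal B$ is increasing, and standard exponential variables stochastically dominate uniform ones. So the integral is at least the probability that the order statistics of $n$ independent uniform variables satisfy $u_{(j)}>2t\beta j$ for all $j$. By a theorem of Daniels (1945), this probability is $1-2tn\beta$. This proves (13).

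Since $|th_i|\le0.3$, we have $\Lambda_i\le0.6\,t^2\mathbb E_ih_i^2$. By McDiarmid's inequality conditionally on $Z_i$, each $h_i$ is sub-Gaussian with variance factor $n\beta^2/4$. Jensen's inequality gives
$$\mathbb Ee^{9\sum_i\Lambda_i}\le\max_i\mathbb Ee^{5.4nt^2h_i^2}\le\big(1-2.7(tn\beta)^2\big)^{-1/2}\le1.2.$$
By Hölder's inequality, $\mathbb Ee^{0.9t\sum_ih_i}\le2.5^{0.9}\,1.2^{0.1}\le2.4$. The same holds for the functions $-h_i$. Finally, the inequality $|y|^p\le(p/(e\lambda))^p(e^{\lambda y}+e^{-\lambda y})$ with $\lambda=0.9t$ gives
$$\Big\|\sum_ih_i\Big\|_p\le\frac{\sqrt{4.8}}{0.27e}\,pn\beta\le3pn\beta.\qquad∎$$

## Appendix C. Proofs of the Lower Bounds

**Proof of Propositions 8 and 9(a).** Let $\Sigma=\sum_iZ_i$ be a sum of Rademacher signs. For large $n$ and $0\le y\le\sqrt n/4$, sum Stirling's estimate over the values of $\Sigma$ in $[y\sqrt n,(y+1)\sqrt n]$. This gives
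$$\log\mathbb P(\Sigma\ge y\sqrt n)\ge-y^2/2-O(1+y+y^4/n).$$
For $x\geq 1$, $x\le n$ and $y\le\sqrt{2x}$, the error term is $O(\eta_xx)$. Hence, for a large enough $C$ and $C\eta_x<1$,
$$\mathbb P\big(\Sigma\ge(1-C\eta_x)\sqrt{2nx}\big)\ge e^{-x}.$$

For Proposition 9(a), take the loss $L(1-z)/2$. Its generalization error is $L\Sigma/(2n)$.

For Proposition 8, we have $\sum_ig_i=M\Sigma+\frac\beta2(\Sigma^2-n)$, which gives the tail bound. Comparing quantiles, we then obtain
$$\Big\|\sum_ig_i\Big\|_p\ge\big\|(1-C\eta_{\mathcal E})_+\,q(\mathcal E)\big\|_p\ge\|q(\mathcal E)\|_p-C\|\eta_{\mathcal E}\,q(\mathcal E)\|_p.$$
The last norm is $O(\eta_p\|q(\mathcal E)\|_p)$, as in the proof of Theorem 3. ∎

**Proof of Proposition 9(b).** The algorithm reacts to one rare event among many features. Lower bounds of the correct order are due to Dewasurendra (2026) and Nguyen-Cung and Nguyen (2026b), and we do not claim this device as new. Here the thresholds are chosen to attain the exact constant.

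*Thresholds.* Put $y=x-\rho^2/2>0$ and $N=\lceil e^y\rceil$. Let $\bar\Phi$ be the standard Gaussian tail. We form $N$ blocks of features. Block $b$ has threshold $\theta^{(b)}$, width $w^{(b)}=y/\theta^{(b)}$, and size $m_b=\lceil1/(10N\bar\Phi(\theta^{(b)}))\rceil$.

As $\theta\to\infty$, we have $\bar\Phi(\theta\pm y/\theta)/\bar\Phi(\theta)\to e^{\mp y}$. We can therefore choose $\theta^{(1)}<\dots<\theta^{(N)}$, each large enough in turn, so that
$$m_b\bar\Phi(\theta^{(b)}+w^{(b)})\ge\frac{e^{-y}}{20N},\qquad m_b\bar\Phi(\theta^{(b)}-w^{(b)})\le\frac15,\qquad m_a\bar\Phi(\theta^{(a)}-w^{(b)})\le\frac1{5N}\quad(a<b).\tag{14}$$
We also take $\theta^{(1)}$ so large that $\rho'=\rho-w^{(1)}$ is positive and $\bar\Phi(\rho^2/\rho')\ge\bar\Phi(\rho)/2$. Number the features $1,\dots,m$ block by block, and let $\theta_k,w_k$ be the parameters of the block containing $k$.

*The algorithm.* For $G=(G_0,\dots,G_m)\in\mathbb R^{m+1}$, define $V_0(G)=\rho'$ and
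$$V_k(G)=\min\Big\{w_k,\ (G_k-\theta_k)_+,\ \min_{1\le l<k}(\theta_l-G_l)_+\Big\},\qquad1\le k\le m.$$
At most one of $V_1,\dots,V_m$ is nonzero, so $\|V\|_{\ell_1}\le\rho$.

The map $V$ is $1$-Lipschitz from $\ell_\infty$ to $\ell_1$. Each $V_k$ is $1$-Lipschitz, so we only need to check the case $V_k(G)>0$ and $V_{k'}(G')>0$ with $1\le k<k'$. In that case,
$$V_k(G)+V_{k'}(G')\le(G_k-\theta_k)+(\theta_k-G'_k)\le\|G-G'\|_{\ell_\infty}.$$

Let the $Z_i$ be uniform on $\{-1,1\}^{m+1}$, and put $G=n^{-1/2}\sum_iZ_i$. Define
$$\ell(A_S,z)=\frac L2-\frac{\gamma\sqrt n}{2}\,z\cdot V(G).$$
This is the absolute loss of the algorithm that predicts the right side at $z$, when all labels are zero. It lies in $[0,L]$. Replacing one observation changes $G$ by at most $2/\sqrt n$ in $\ell_\infty$, so the algorithm is uniformly $\gamma$-stable. Its generalization error is
$$R-R_{\rm emp}=\frac\gamma2\,G\cdot V(G).$$

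*The probability.* Consider the open sets $E_0=\{G_0>\rho^2/\rho'\}$ and
$$E_k=\{G_k>\theta_k+w_k,\ \ G_l<\theta_l-w_k\text{ for }1\le l<k\},\qquad1\le k\le m.$$
On $E_0\cap E_k$ we have $G\cdot V(G)>\rho^2+y$, and hence
$$R-R_{\rm emp}>\frac\gamma2\Big(x+\frac{\rho^2}2\Big)=\psi(x).$$

The sets $E_1,\dots,E_m$ are disjoint. By the last two conditions in (14) and a union bound, the standard Gaussian measure of $E_k$ is at least $\frac35\bar\Phi(\theta_k+w_k)$. By the first condition, their union has measure at least $0.03\,e^{-y}$.

This union is independent of $E_0$, whose measure is at least $ce^{-\rho^2/2}/(1+\rho)$. Since $\rho<\sqrt{2x}$, the intersection is an open set of Gaussian measure at least $ce^{-x}/\sqrt x$. The construction depends only on $x$ and $\rho$, so the central limit theorem gives the claim for $n\ge n_0(x,\rho)$. ∎
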